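# FORESTS AND FLOW POLYTOPES WITH GAINS: 3/2 IS THE BEST RATIO AT POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT - A transportation problem approximates the forest polytope of the complete graph on $n$ vertices within the ratio $3/2$. It is proved that any fixed smaller ratio requires a network with $2^{\Omega(n^{1/6})}$ arcs, whatever the capacities, the gains and the affine projection. If $r$ arbitrary side constraints are allowed, the number $m$ of arcs must satisfy $(r+1)^2\log^6 m=\Omega(n)$. More generally, every network relaxation of bounded ratio and sufficiently small size nearly contains almost all the copies of any fixed graph with at most one cycle per component.

## 1. Introduction.

Consider the polyhedron $Q\subseteq R^m$ defined by

$$Ex=e,\qquad Dx=d,\qquad 0\le x\le b, \tag{1.1}$$

where $E$ is a real matrix with at most two nonzero entries in each column, $D$ is an arbitrary real matrix with $r$ rows, and the capacities $b_a$ may be infinite. If $E$ is a node arc incidence matrix and $r=0$, this is the usual set of feasible flows. Other matrices $E$ describe networks with gains, and the rows of $D$ are side constraints.

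Gallo and Sodini [6], following Zangwill [15], studied extreme flows because concave costs attain their minimum on them. It is natural to ask whether the search among extreme flows can be replaced by a *linear* cost problem on a larger network.

We answer this question for a basic concave problem. A source supplies one unit to each of $n$ nodes through a complete uncapacitated network. An arc leaving the source has a fixed charge $\bar c$, and an arc between $u$ and $v$ has a fixed charge $\bar c-c_{uv}\ge0$. The extreme flows are spanning arborescences, and each costs $n\bar c$ minus the weight of a forest. Maximizing the saving is thus a linear problem over the forest polytope $F_n$ of the complete graph.

Say that (1.1), together with an affine map $\pi$, has *ratio* $\rho$ if

$$F_n\subseteq\pi(Q)\subseteq\rho F_n .$$

This is the usual notion of approximate extended formulation [2]. It means that, for all real weights $c$, the maximum of $c\cdot\pi(x)$ over $Q$ lies between the maximum weight of a forest and $\rho$ times that weight. The network does not depend on $c$.

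A transportation problem has ratio $3/2$ (Theorem 4.1). We prove that every fixed ratio $\rho<3/2$ forces

$$(r+1)^2\log^6m=\Omega(n). \tag{1.2}$$

The main result, Theorem 4.2, says more: a small network of bounded ratio is unable to exclude typical cycles of any fixed length. For weights supported on a typical set of boundedly many vertices, it is therefore essentially no tighter than the transportation problem (Corollary 4.2). The exponents in (1.2) are not claimed to be optimal.

Fiorini and Pashkovich [5] proved exponential lower bounds for uncapacitated networks without gains. They asked for bounds in the capacitated case, and for separations between modelling tools. Jerrum and Snir [9] and Hertrich and Stargalla [7] proved exponential bounds for dynamic programs which compute optimal arborescences. These results concern exact formulations and do not cover capacities. Bounds valid for all linear programs, such as that of Rothvoss [12], cannot give (1.2), because $F_n$ has an exact formulation of size $O(n^3)$ (Martin [10]).

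If each variable of that formulation is replaced by a chain of equal copies, at most three nonzero entries remain in each column. Hence, at polynomial size, the best constant ratio is $1$ with three entries per column and $3/2$ with two. Systems with two entries per column can be solved in strongly polynomial time [4]. Our result shows that they cannot express general linear programs compactly, even approximately.

## 2. Basic definitions.

Let $V=\{1,\dots,n\}$, $n\ge3$. Vectors $y$ are indexed by the edges $uv$ of the complete graph on $V$. For $U\subseteq V$, $y(U)$ is the sum of $y$ over the edges with both ends in $U$. The incidence vector of a set of edges $T$ is $\chi^T$. We write $z_+=\max(z,0)$.

A pair $(Q,\pi)$ will be called a *network model*, with *image* $Y=\pi(Q)$. The columns of $E$ are its *arcs*. A finite capacity can be removed as follows: add the equation $x_a+x_a'=b_a$ with $x'_a\ge0$, and substitute $b_a-x_a'$ for $x_a$ in one of the old rows of $E$ containing it, if there is any. This preserves the form (1.1) and the value of $r$, and at most doubles $m$. In the lower bound we therefore assume that all capacities are infinite. We also delete the zero rows of $E$, so that at most $2m$ rows remain.

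A *star forest* is a forest whose components are stars. A *pseudoforest* is a simple graph with at most one cycle in each component.

Let $H$ be a pseudoforest on $\{1,\dots,q\}$. We orient it so that no vertex is the tail of two edges. For an edge $f=(i,j)$, with tail $i$, let $H_f$ be the set of edges of $H$ not incident with $i$. Since $H$ is simple,

$$f\ne g\quad\Longrightarrow\quad g\in H_f\ \text{ or }\ f\in H_g. \tag{2.1}$$

Distinct vertices $v_1,\dots,v_q$ of $V$ determine a *copy* of $H$. Its *deficiency* is

$$\min_{y\in Y}\ \sum_{(i,j)\in H}(1-y_{v_iv_j})_+ .$$

For $l,h\ge0$ define the *window function*

$$\omega(z;l,h)=\operatorname{sign}(z)\,\big(\min(|z|,h)-l\big)_+ .$$

It is $1$-Lipschitz in each argument. Suppose that $z,l,h$ are continuous piecewise linear functions of a parameter. Then, except at finitely many points,

$$\Big|\,\omega'-z'\,\mathbf 1[l\le|z|<h]\,\Big|\ \le\ |l'|\,\mathbf 1[|z|\ge l>0]+|h'|\,\mathbf 1[|z|\ge h>0]. \tag{2.2}$$

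Indeed, $\omega=z-\operatorname{sign}(z)\,l$ if $l\le|z|<h$, $\omega=\pm(h-l)$ if $l<h\le|z|$, and $\omega=0$ otherwise. We call $[l,h)$ the *window*, $z'\mathbf 1[l\le|z|<h]$ the *main term*, and the right side of (2.2) the *boundary term*.

## 3. Sparse potentials.

Three intermediate results are needed. The first is a finite analogue of Lipschitz truncation [1]. The sets $\mathcal B(z)$ in its proof are those of Thorup and Zwick [13].

LEMMA 3.1. *Let $I$ be a finite set with positive weights $\mu$, and put $\|p\|=\sum_\iota\mu(\iota)|p_\iota|$ for $p\in R^I$. Let $\mathcal L\subseteq R^I$ be a union of at most $w$ lines through the origin, $\ell=\lfloor\log_2w\rfloor+3$ and $\sigma>0$. There is a map $G:\mathcal L\to R^I$ such that, for $p,p'\in\mathcal L$ and real $\alpha$,*

$$G(\alpha p)=\alpha G(p),\qquad \mu\{\iota:G(p)_\iota\ne p_\iota\}\le\sigma,\qquad \|G(p)-G(p')\|_\infty\le\frac{60\ell^2}{\sigma}\|p-p'\|.$$

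PROOF: Let $\Omega$ be the set of unit vectors of $\mathcal L$, so that $|\Omega|2^{-\ell}<1/2$. Form sets $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_\ell$ by retaining each point independently with probability $1/2$ at each step. For $z\in\Omega$ and $i<\ell$, list $\Omega_i$ by increasing distance from $z$, breaking ties in a fixed way. Let $\mathcal B_i(z)$ be this list up to and including its first member in $\Omega_{i+1}$, or the whole list if there is none. Put $\mathcal B(z)=\bigcup_i\mathcal B_i(z)$.

Given $\Omega_0,\dots,\Omega_i$, the expectation of $(4/3)^{|\mathcal B_i(z)|}$ is at most $\sum_{j\ge1}(2/3)^j=2$. Hence $|\mathcal B(z)|>5\ell$ has probability at most $2^\ell(3/4)^{5\ell}<2^{-\ell}$. We can therefore fix an outcome with $\Omega_\ell=\emptyset$ and $|\mathcal B(z)|\le5\ell$ for all $z$.

Let $z,z'\in\Omega$ have distance $\Delta$. Take the largest $i$ for which some $z''\in\Omega_i$ is within $i\Delta$ of $z$ or of $z'$. Then $z''$ is within $(i+1)\Delta$ of both points, while all of $\Omega_{i+1}$ is farther from both. Thus

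$$z''\in\mathcal B(z)\cap\mathcal B(z'),\qquad \|z-z''\|+\|z''-z'\|\le2\ell\Delta. \tag{3.1}$$

Put $\tau=12\ell/\sigma$. Call $z$ *regular* for $\iota$ if $|z_\iota|\le\tau$ and $|z_\iota-z''_\iota|\le\tau\|z-z''\|$ for all $z''\in\mathcal B(z)$. By Markov's inequality, the indices for which $z$ is not regular have weight at most $(5\ell+1)/\tau\le\sigma/2$.

By (3.1), the function $z\mapsto z_\iota$ is $2\ell\tau$-Lipschitz on the points regular for $\iota$. A real Lipschitz function on a subset of a metric space extends with the same constant. So extend this one to $\Omega$, and truncate at $\pm\tau$, obtaining $g_\iota$. For $\alpha\ge0$ set

$$G(\alpha z)_\iota=\alpha\,\big(g_\iota(z)-g_\iota(-z)\big)/2 .$$

The first two assertions follow. For the third, let $p=\alpha z$ and $p'=\alpha'z'$ with $\alpha\ge\alpha'\ge0$. Then $\alpha-\alpha'\le\|p-p'\|$ and $\alpha'\|z-z'\|\le2\|p-p'\|$. Hence the Lipschitz constant of $G$ is at most $\tau+4\ell\tau\le60\ell^2/\sigma$. $\square$

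From now on we fix $H$, a number $\rho\ge1$ and a network model such that

$$\chi^T\in Y\ \text{ for every star forest }T;\qquad y\ge0,\ \ y(U)\le\rho|U|\ \text{ for all }y\in Y,\ U\subseteq V. \tag{3.2}$$

Every model of ratio $\rho$ satisfies (3.2).

Let $t>q$ be an integer and $0<\sigma<1$. Both will be chosen in Section 4. The letter $S$ denotes a tuple $(v_1,\dots,v_t)\in V^t$, and $[S]$ is the set of its entries. The symbol $\mathbb E$ denotes the uniform average over $V^t$.

If the entries of $S$ are distinct, the minimax theorem gives numbers $c_f^S\in[0,1]$ such that the deficiency of the copy $v_1,\dots,v_q$ equals

$$\sum_{f\in H}c_f^S-\beta_S,\qquad\text{where}\quad \beta_S=\max_{y\in Y}\sum_{f=(i,j)\in H}c^S_f\,y_{v_iv_j}. \tag{3.3}$$

For the other tuples put $c^S_f=\beta_S=0$.

Let $I$ be the disjoint union of $V^t$ and of the family of sets $[S]$. Give each tuple and each set, as weight $\mu$, its probability under a uniform choice of $S$.

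We use linear programming duality as in Yannakakis [14]. An affine function with minimum $0$ on $Q$ agrees, on the affine space $\{Ex=e,\ Dx=d\}$, with a linear form having nonnegative coefficients. On that space we therefore have $y_{uv}=\lambda^{uv}\cdot x$ with $\lambda^{uv}\ge0$. We put $\lambda^{uu}=0$.

Apply the same fact to the slack of each of the forms $y([S])$ and $\sum c_f^Sy_{v_iv_j}$ from its maximum, and add the slack to the form. We obtain nonnegative vectors $s_a\in R^I$, one for each arc, with

$$s_{a,[S]}\ge\sum_{uv\subseteq[S]}\lambda_a^{uv},\qquad s_{a,S}\ge\sum_{f=(i,j)\in H}c_f^S\lambda_a^{v_iv_j}, \tag{3.4}$$

and, for every $x\in Q$,

$$\sum_ax_as_{a,[S]}\le\rho t,\qquad \sum_ax_as_{a,S}=\beta_S\le\rho t. \tag{3.5}$$

Each sum in (3.5) is constant on the affine space, so its coefficients are a combination of the rows of $E$ and $D$. There are thus *potentials* $p_i\in R^I$ and a subspace $\mathcal U\subseteq R^I$ of dimension at most $r$ such that

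$$s_a-\sum_iE_{ia}p_i\in\mathcal U\qquad\text{for every arc }a. \tag{3.6}$$

LEMMA 3.2. *Let $\Lambda=62(r+1)\ell^2/\sigma$, with $\ell=\lfloor\log_22m\rfloor+3$. There are a set of "exceptional" indices, of weight at most $\sigma$, and vectors $\psi_i\in R^I$ with the following properties. Put $\hat s_{a,\iota}=0$ for exceptional $\iota$, and $\hat s_{a,\iota}=(s_{a,\iota}-\|s_a\|/\sigma)_+$ otherwise. Then each $\psi_i$ and each $\hat s_a$ has support of weight at most $\sigma$, and*

$$\Big\|\sum_iE_{ia}\psi_i-\hat s_a\Big\|_\infty\le\Lambda\|s_a\|. \tag{3.7}$$

PROOF: By Auerbach's lemma and the Hahn-Banach theorem, there is a projection $Rp=\sum_j\phi_j(p)z_j$ onto $\mathcal U$ with at most $r$ terms, where the vectors $z_j$ and the functionals $\phi_j$ have norm one. Call $\iota$ exceptional if $\sum_j|z_{j,\iota}|>(r+1)/\sigma$. Markov's inequality bounds both the weight of these indices and the weight of the support of $\hat s_a$.

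Put $\tilde p_i=p_i-Rp_i$. By (3.6), $\sum_iE_{ia}\tilde p_i=s_a-Rs_a$, and this vector has norm at most $(r+1)\|s_a\|$. Apply Lemma 3.1 to lines containing the $\tilde p_i$. Let $\psi_i$ be $\tilde p_i-G(\tilde p_i)$ with the exceptional coordinates set to zero.

Let $i,j$ be the rows of the nonzero entries of column $a$, a missing entry being taken as zero. Then

$$\|E_{ia}G(\tilde p_i)+E_{ja}G(\tilde p_j)\|_\infty=\|G(E_{ja}\tilde p_j)-G(-E_{ia}\tilde p_i)\|_\infty\le 60\ell^2(r+1)\|s_a\|/\sigma .$$

In a coordinate which is not exceptional, $|Rs_a|$ is at most $(r+1)\|s_a\|/\sigma$, and $|s_a-\hat s_a|$ is at most $\|s_a\|/\sigma$. Adding the three bounds gives (3.7). $\square$

With $i,j$ as in this proof, we associate with arc $a$ the segment

$$\xi=-E_{ia}\psi_i+\theta\hat s_a,\qquad 0\le\theta\le1. \tag{3.8}$$

By (3.7) it ends within $\Lambda\|s_a\|$ of $E_{ja}\psi_j$ in every coordinate. The coordinates which are not identically zero on it have weight at most $2\sigma$. Functions of $\xi$ will be regarded as functions of $(a,\theta)$, and a prime will denote the derivative in $\theta$. Given a flow $x$, we abbreviate

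$$\int F=\sum_ax_a\int_0^1F(a,\theta)\,d\theta .$$

Now let $T$ consist of $k$ disjoint stars with $L$ leaves each. It defines two further kinds of average over tuples.

- Under $\mathbb E^*$, the entry $v_1$ is a uniform centre, and $v_2,\dots,v_t$ are distinct uniform leaves of that centre.
- Under $\mathbb E^f$, for an ordered pair $f=(i,j)$ of distinct positions, $v_i$ is a uniform leaf and $v_j$ is its centre. The other entries are independent and uniform in $V$.

The next lemma chooses $T$ so that a given list of tests cannot distinguish these averages from $\mathbb E$. A random embedding is used against small linear programs in a similar spirit in [3].

LEMMA 3.3. *Let $0<\varepsilon,\eta<1$, and let at most $M$ functions be given, each from $V$ or from $V^t$ to $[0,1]$. Suppose that $n\ge C\eta^{-2}\log^2(Mn)$, for a suitable $C=C(t,\varepsilon)$. Then there is such a forest $T$, with $L\ge t^2/\varepsilon$, for which:*

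*(i) the mean of each given function on $V$, over the centres or over the leaves of any one star, is within $\varepsilon$ of its mean over $V$;*

*(ii) for each given function $\varphi$ on $V^t$, the numbers $\mathbb E^*\varphi$ and all $\mathbb E^f\varphi$ are within $\eta$ of $\mathbb E\varphi$.*

PROOF: Take

$$L=\lceil t^2\varepsilon^{-2}\ln(4Mn)\rceil,\qquad k=\max\big(L,\lceil64\eta^{-2}\ln(4t^2M)\rceil\big),$$

and take $C$ so large that $k(L+1)\le n$. Assign the vertices at random to $n$ places: first the centres, then the leaves, then the unused places. By Hoeffding's inequality for sampling without replacement [8], (i) fails with probability at most $2Mn\exp(-2\varepsilon^2L)<1/2$.

Each $\mathbb E^f\varphi$ is the $\mathbb E^*$ average of a function of $(v_1,v_2)$ with the same uniform mean as $\varphi$. So for (ii) it suffices to treat $\mathbb E^*$ for $t^2M$ functions.

A centre occurs in a fraction $1/k$ of the tuples, and a leaf in a fraction $(t-1)/(kL)$. Exchanging the occupant of a place with that of a later place changes $\mathbb E^*\varphi$ by at most twice the fraction belonging to the first. The same quantities bound the increments of the martingale which exposes the places in order, and their squares sum to at most $8/k$. By Azuma's inequality, a deviation exceeding $\eta/2$ has probability at most $2\exp(-\eta^2k/64)\le1/(2t^2M)$.

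Finally, the expectation of $\mathbb E^*\varphi$ is the mean over tuples with distinct entries. This is within $t^2/n\le\eta/2$ of $\mathbb E\varphi$. $\square$

## 4. Unavoidable cycles.

The upper bound comes from the classical transversal representation of pseudoforests (see [11]).

THEOREM 4.1. *The convex hull $P_n$ of the pseudoforests on $V$ is the image of a network without gains or side constraints, having $O(n^2)$ arcs. Moreover $F_n\subseteq P_n\subseteq\frac32F_n$.*

PROOF: Take the transportation problem

$$\sum_vx_{uv}\le1,\qquad x_{uv}+x_{vu}\le1,\qquad x\ge0, \tag{4.1}$$

with $y_{uv}=x_{uv}+x_{vu}$. Its extreme points are integral. They are the orientations of simple graphs in which no vertex is the tail of two edges, and these graphs are the pseudoforests.

Delete a random edge from each cycle of a pseudoforest $T$. The result is a forest which retains each edge with probability at least $2/3$. Since subsets of forests are forests, $\frac23\chi^T\in F_n$. $\square$

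For the lower bound we divide the value $\beta_S$ in (3.5) among the edges of $H$, by means of disjoint windows. When an edge $f$ is placed on an edge of the star forest, its share turns out to be at least about $c_f^S$. Flow conservation then shows that the share is about the same for a random placement.

Fix $0<\gamma<1$. The constants hidden in $O(\gamma)$ will depend only on $\rho$ and $q$. Choose, in this order:

- $t=\lceil1/\gamma\rceil+q+1$, $\ B=(t!+1)\rho t$, $\ J=\lceil B/\gamma\rceil$, $\ K=B/\gamma^2$;
- a set $\mathcal A_1$ of $J$ powers of two, all at least $1/\gamma$, with maximum $A_1$;
- $\kappa=(18+KA_1)/\gamma$;
- a set $\mathcal A_2$ of $J$ powers of two, all at least $\kappa/\gamma$, with maximum $A_2$;
- $\varepsilon=\gamma/(t^3BA_2)$ and $\sigma=\varepsilon^3/(2\cdot t!)$.

All of these depend only on $\rho,q,\gamma$.

For $\xi\in R^I$ let

$$X_S=|\xi_{[S]}|+\sum_{S'}|\xi_{S'}|,$$

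where $S'$ runs over the $t!$ rearrangements of $S$. Thus $X_S$ is symmetric in the entries of $S$.

The *$\varepsilon$-trimmed mean* of a nonnegative function is the least mean obtainable by changing at most a fraction $\varepsilon$ of its values to zero. Let $N_{uv}$ be the $\varepsilon$-trimmed mean of $X_S$ over the tuples beginning with $u,v$. Let $N_v$ be its $\varepsilon^2$-trimmed mean over the tuples beginning with $v$. These quantities are continuous and piecewise linear on each segment (3.8).

For a set $P$ of one or two positions, $N_P$ means $N_{v_i}$ or $N_{v_iv_j}$. The symbol $\Pr_P$ refers to keeping the entries in $P$ and choosing the others uniformly.

LEMMA 4.1. *For every $x\in Q$, $S$ and $P$ we have $\int|N_P'|\le B$. For each arc $a$ there is a set $Z_a$ of at most $\varepsilon n$ vertices outside which $N_v$ vanishes on the whole segment. Moreover, for every $\xi$,*

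$$\Pr\nolimits_P[X_S>0,\ X_S\ge N_P/\gamma]\le2\gamma, \tag{4.2}$$

$$\frac1J\sum_{A\in\mathcal A}A\Pr\nolimits_P[X_S\ge AN_P>0]\le\frac3J\qquad(\mathcal A=\mathcal A_1\text{ or }\mathcal A_2), \tag{4.3}$$

$$\Pr[N_{uv}>N_v/\gamma]\le2\gamma\qquad(v\text{ fixed},\ u\text{ uniform}). \tag{4.4}$$

PROOF: The value $|N_P'|$ is at most the mean of $|X_S'|$ over the entries outside $P$, and $\int|X_S'|\le B$ by (3.5).

The tuples for which $X_S$ is not identically zero on a given segment form a fraction at most $2\sigma\, t!=\varepsilon^3$. Let $Z_a$ consist of those $v$ for which they form a fraction greater than $\varepsilon^2$ of the tuples beginning with $v$.

Let $\tilde X$ be the trimmed function whose mean is $N_P$. It differs from $X$ with probability at most $\varepsilon\le\gamma$, so Markov's inequality gives (4.2). For (4.3), use

$$\sum_AA\,\mathbf 1[\tilde X\ge AN_P]\le2\tilde X/N_P,\qquad \varepsilon\sum_AA\le1 .$$

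For (4.4), take the trimming which defines $N_v$. For all but a fraction $\varepsilon$ of the vertices $u$, its restriction to $v_2=u$ is a permitted trimming for $N_{uv}$. The means of these restrictions, taken over all $u$, average to $N_v$, and Markov's inequality applies again. $\square$

We now define two families of functions of $\xi$. Let $N^{(2)}$ be the second largest of $N_{v_2},\dots,N_{v_t}$. For $A\in\mathcal A_2$ put

$$\Phi_S=\omega\big(\xi_{[S]};\ AN^{(2)},\ AN_{v_1}\big).$$

For $f=(i,j)\in H$ and $A\in\mathcal A_1$ put

$$\Pi_f=N_f+\frac{N_{v_i}+N_{v_j}}\gamma,\qquad W_f=\frac1K\Big(3\Pi_f-\max_{g\in H}\Pi_g-9\max_{g\in H_f}\Pi_g\Big)_+,$$

$$l_f=\max\Big(\max_{g\in H}W_g,\ A\max_{g\in H_f}N_g\Big),\qquad \Psi^f_S=\omega(\xi_S;0,W_f)+\omega(\xi_S;l_f,AN_f).$$

An empty maximum is zero.

LEMMA 4.2. *At most one $W_f$ is positive. The windows $[0,W_f)$ and $[l_f,AN_f)$, for $f\in H$, are pairwise disjoint.*

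PROOF: Let $f\ne g$. By (2.1) we may assume $g\in H_f$. Then $W_f>0$ implies $\Pi_f>3\Pi_g$, whereas $W_g>0$ implies $3\Pi_g>\Pi_f$. Further, $l_f\ge AN_g$, and every window of the second kind lies above every window of the first kind. $\square$

Every function $F_S$ of these two families satisfies $F_S(\alpha\xi)=\alpha F_S(\xi)$ for all real $\alpha$. There is also a constant $C_0=C_0(\rho,q,\gamma)\ge1$ such that $F_S$ is $C_0$-Lipschitz for $\|\cdot\|_\infty$ and $\int|F_S'|\le C_0$ for all $x\in Q$. The last bound follows from (2.2), (3.5) and Lemma 4.1.

Let $\mathbb E'$ stand for any of $\mathbb E,\mathbb E^*,\mathbb E^f$. A set $P$ of one or two positions is *admissible* for $\mathbb E'$ if it contains the position of the centre, or contains no position of a leaf. Every such set is admissible for $\mathbb E$. Put

$$\hat\lambda^{uv}_a=(\lambda_a^{uv}-\|s_a\|/\sigma)_+ .$$

LEMMA 4.3. *Suppose that $n\ge C(r+1)^2\log^6m$, for a suitable $C=C(\rho,q,\gamma)$. There are a star forest $T$ and a flow $x\in Q$ with $\pi(x)=\chi^T$ such that:*

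*(a) $|\mathbb E'\int F_S'-\mathbb E\int F_S'|\le\gamma$ for $F=\Phi$ and for each $F=\Psi^f$, for every value of $A$.*

*(b) $|\mathbb E'c_f^S-\mathbb Ec_f^S|\le\gamma$. Under $\mathbb E'$, the probability that $S$ or $[S]$ is exceptional is at most $2\gamma$.*

*(c) The mean over $uv\in T$ of $\int(\|s_a\|/\sigma)\,\mathbf 1[\lambda_a^{uv}>0]$ is at most $\gamma$.*

*(d) Let $P$ be admissible for $\mathbb E'$. Let $w_S$ be $|N'_{v_i}|$, $|N'_{v_iv_j}|$ or $\hat\lambda^{v_iv_j}$, with positions in $P$. Let $\mathcal E$ be an event of one of the forms in (4.2) and (4.3), or the event that a specified entry lies in $Z_a$. Then*

$$\mathbb E'\int w_S\mathbf 1_{\mathcal E}\ \le\ \mathbb E'\int w_S\Pr\nolimits_P[\mathcal E]+t\varepsilon\max_S\int w_S .$$

PROOF: We apply Lemma 3.3 with $\eta=\gamma/(6C_0\Lambda B)$ to the tests listed below. None of them depends on $T$ or on $x$. Afterwards we take any $x\in Q$ with $\pi(x)=\chi^T$.

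There will be $M=O(mn^t)$ tests. Since $Y$ has full dimension, $m\ge\binom n2$, and hence $\log(Mn)=O(\log m)$. Also $1/\eta=O((r+1)\log^2m)$. The constants in these estimates depend only on $\rho,q,\gamma$. So for a suitable $C$ Lemma 3.3 applies, and $1/n\le\eta$.

(a) By homogeneity and (3.7), the increase of $F_S$ along the segment of arc $a$ is

$$\sum_iE_{ia}F_S(\psi_i)+\Delta_a(S),\qquad\text{with}\quad|\Delta_a(S)|\le C_0\Lambda\|s_a\|.$$

Multiplying by $x_a$ and using $Ex=e$, we obtain

$$\int F'_S=\sum_ie_iF_S(\psi_i)+\sum_ax_a\Delta_a(S). \tag{4.5}$$

The first sum does not depend on the flow. Since $\sum_ax_a\|s_a\|\le2\rho t\le B$, equation (4.5) shows that its absolute value is at most $2C_0\Lambda B$. Take this sum and the functions $\Delta_a$, rescaled to $[0,1]$, as tests. The two averages of (4.5) then differ by at most $4\eta C_0\Lambda B+2\eta C_0\Lambda B=\gamma$.

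(b) Take as tests the functions $c_f^S$ and the indicator of the event in question.

(c) Take the tests $\mathbf 1[\lambda_a^{v_1v_2}>0]$. If $x_a>0$ and $\lambda_a^{uv}>0$, then $y_{uv}>0$, and so $uv\in T$. When $x_a>0$, the test therefore has uniform mean at most $2/n$, and mean at most $3\eta$ on the edges of $T$. The quantity in (c) is at most $3\eta B/\sigma\le\gamma$.

(d) For each arc, weight and event, consider

$$\int_0^1w_S\mathbf 1_{\mathcal E}\,d\theta\Big/\int_0^1w_S\,d\theta,$$

with $0/0=0$. Take as tests the functions on $V$ obtained from it by fixing all entries but one.

Under $\mathbb E^*$, first make the leaves independent given their centre. This changes the distribution by at most $t^2/L\le\varepsilon$ in total variation. Under $\mathbb E^*$ or $\mathbb E^f$, now replace the leaves outside $P$, one at a time, by uniform vertices. If the centre is outside $P$, no leaf remains, and we replace the centre too.

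The denominator does not depend on the entries replaced. By Lemma 3.3 (i), each replacement costs at most $\varepsilon\max_S\int w_S$. There are at most $t$ steps in all. $\square$

We fix this $T$ and this $x$, and note that $\int\hat\lambda^{uv}\le1$. From now on every average also includes a uniform choice of $A$ in the relevant set. By (d) and (4.3), for admissible $P$,

$$\mathbb E'\int A|N_P'|\,\mathbf 1[X_S\ge AN_P>0]\le 3B/J+t\varepsilon A_2B\le4\gamma. \tag{4.6}$$

LEMMA 4.4. *Let $u$ be a uniform leaf of $T$ and $v$ its centre. The mean $\zeta$ of $\int\hat\lambda^{uv}\,\mathbf 1[N_{uv}\le\kappa N_v]$ is $O(\gamma)$.*

PROOF: We compare the two averages of $\int\Phi_S'$, starting with the boundary term. Under both $\mathbb E$ and $\mathbb E^*$, the upper end of the window contributes at most $4\gamma$, by (4.6).

Where $N^{(2)}>0$, two of the entries $v_2,\dots,v_t$ lie in $Z_a$. So the lower end contributes at most the average of

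$$A\sum_{i\ne j;\ i,j\ge2}\int|N'_{v_i}|\,\mathbf 1[v_j\in Z_a].$$

By (d) with $P=\{1,i\}$, this is at most $A_2t^2B(\varepsilon+t\varepsilon)\le2\gamma$. By (a), the averages under $\mathbb E$ and $\mathbb E^*$ of the integrated main term

$$\int\hat s_{a,[S]}\,\mathbf 1\big[AN^{(2)}\le|\xi_{[S]}|<AN_{v_1}\big] \tag{4.7}$$

therefore differ by $O(\gamma)$.

Move each of the $t$ entries in turn to the first position. The indicator in (4.7) equals one for at most two of these choices. By symmetry and (3.5), the $\mathbb E$ average of (4.7) is at most $(2/t)\rho t=2\rho$.

Under $\mathbb E^*$, if $[S]$ is not exceptional, (3.4) gives $\hat s_{a,[S]}\ge\sum_{i\ge2}\hat\lambda_a^{v_1v_i}$. By symmetry the $t-1$ summands contribute equally, so consider $i=2$. Where $\hat\lambda_a^{v_1v_2}>0$, the coordinate $\xi_{[S]}$ is strictly increasing, and hence nonzero except at one point at most. Apart from that point, the indicator equals one provided that

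$$N_{v_1v_2}\le\kappa N_{v_1},\qquad v_3,\dots,v_t\notin Z_a,\qquad X_S<N_{v_1v_2}/\gamma .$$

Indeed, we then have $N^{(2)}=0$, while $A\ge\kappa/\gamma$.

By (b), (d) and Lemma 4.1, the exceptional sets and the failures of the last two conditions remove only $O(\gamma)$ from the average of $\int\hat\lambda^{v_1v_2}$. Hence

$$(t-1)\big(\zeta-O(\gamma)\big)\le2\rho+O(\gamma).$$

Since $t-1\ge1/\gamma$, the lemma follows. $\square$

We are ready for the main result.

THEOREM 4.2. *For all $\rho\ge1$, $q\ge2$ and $\delta>0$ there is a constant $C$ with the following property. Let a network model with $m$ arcs and $r$ side constraints satisfy (3.2), as every model of ratio $\rho$ does, and suppose that*

$$n\ge C(r+1)^2\log^6m. \tag{4.8}$$

*Then, for every pseudoforest $H$ on $q$ vertices, the mean deficiency of the copies of $H$ is at most $\delta$.*

PROOF: Fix $f=(i,j)\in H$. The boundary terms of $\Psi_S^f$ sum to at most

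$$2\sum_{g\in H}|W_g'|+\sum_{g\in H_f\cup\{f\}}A|N_g'|\,\mathbf 1[X_S\ge AN_g>0].$$

We have $\int|\Pi_g'|\le3B/\gamma$, and so $\int|W_g'|\le39qB/(\gamma K)=O(\gamma)$. Each $g\in H_f\cup\{f\}$ is admissible for $\mathbb E^f$, so (4.6) applies to the second sum. The boundary terms thus contribute $O(\gamma)$ under both $\mathbb E$ and $\mathbb E^f$.

Let $\mathcal W_f$ be the event that $|\xi_S|$ lies in one of the two windows of $f$. By Lemma 4.3 (a),

$$\mathbb E\int\hat s_{a,S}\mathbf 1_{\mathcal W_f}\ \ge\ \mathbb E^f\int\hat s_{a,S}\mathbf 1_{\mathcal W_f}-O(\gamma). \tag{4.9}$$

We estimate the right side, writing $u=v_i$ and $v=v_j$. Let

$$\nu_a=(c_f^S\lambda_a^{uv}-\|s_a\|/\sigma)_+$$

if $S$ is not exceptional, and $\nu_a=0$ otherwise. Then $\nu_a\le\hat s_{a,S}$ by (3.4), and $\nu_a\le\hat\lambda_a^{uv}$. Since $\int\lambda^{uv}=1$, parts (b) and (c) of Lemma 4.3 give

$$\mathbb E^f\int\nu\ \ge\ \mathbb Ec_f^S-4\gamma. \tag{4.10}$$

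Each edge $g\ne f$ of $H$ has an end outside $f$. Choose such an end, and let $z(g)$ be the entry of $S$ at the *other* end of $g$. Consider the conditions:

1. $N_{uv}>\kappa N_v$;
2. no entry in a position outside $f$ lies in $Z_a$;
3. $N_g\le N_{z(g)}/\gamma$ for all $g\ne f$;
4. $X_S<N_{uv}/\gamma$.

The points where some condition fails contribute $O(\gamma)$ to $\mathbb E^f\int\nu$. For condition 1 this is Lemma 4.4. For the others it is Lemma 4.1, since the entries outside $f$ are uniform. In applying (4.2) we use the fact that $\xi_S\ne0$, except at one point at most, on a segment where $\nu_a>0$.

Suppose that all four conditions hold. Then $\Pi_g\le2N_{z(g)}/\gamma$ for $g\ne f$, and $N_{z(g)}$ is $N_u$, $N_v$ or zero. For $g\in H_f$ it is $N_v$ or zero. Hence

$$\max_{g\in H}\Pi_g\le2\Pi_f,\qquad \max_{g\in H_f}\Pi_g\le2N_v/\gamma,\qquad \max_{g\in H_f}N_g\le N_v/\gamma .$$

By condition 1 and the choice of $\kappa$,

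$$W_f\ \ge\ \frac{N_{uv}-18N_v/\gamma}{K}\ >\ \frac{A_1N_v}\gamma\ \ge\ A\max_{g\in H_f}N_g .$$

In particular $W_f>0$, and Lemma 4.2 gives $l_f=W_f$. The two windows of $f$ therefore cover $[0,AN_{uv})$. By condition 4 and $A\ge1/\gamma$, the event $\mathcal W_f$ occurs.

From (4.9) and (4.10) we now get

$$\mathbb E\int\hat s_{a,S}\mathbf 1_{\mathcal W_f}\ \ge\ \mathbb Ec_f^S-O(\gamma).$$

The events $\mathcal W_f$ are disjoint by Lemma 4.2, and $\int\hat s_{a,S}\le\beta_S$ by (3.5). Summing over $f$ yields

$$\mathbb E\Big(\sum_fc_f^S-\beta_S\Big)=O(\gamma).$$

At least half of the tuples have distinct entries, and the others contribute zero. By (3.3) the mean deficiency is $O(\gamma)$, and it remains to take $\gamma$ small enough. $\square$

COROLLARY 4.1. *For fixed $\rho<3/2$, every network model of ratio $\rho$ satisfies $(r+1)^2\log^6m=\Omega(n)$. Without side constraints it has $2^{\Omega(n^{1/6})}$ arcs. If it has polynomially many arcs, it has $\Omega(\sqrt n/\log^3n)$ side constraints.*

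PROOF: On $\rho F_n$ the three edges of a triangle have sum at most $2\rho$. Every triangle thus has deficiency at least $3-2\rho$. Hence (4.8) fails for $q=3$ and $\delta=(3-2\rho)/2$. $\square$

COROLLARY 4.2. *For all $\rho\ge1$, $q\ge2$ and $\delta>0$ there is a constant $C$ with the following property. If a model of ratio $\rho$ satisfies (4.8), then for all but a fraction $\delta$ of the sets $U$ of $q$ vertices,*

$$\max_{y\in Y}c\cdot y\ \ge\ (1-\delta)\max_{y\in P_n}c\cdot y$$

*holds for all weights $c\ge0$ supported on the edges within $U$.*

PROOF: Apply Theorem 4.2, with $\delta^22^{-q^2}$ in place of $\delta$, to all pseudoforests on $\{1,\dots,q\}$. By Markov's inequality, for all but a fraction $\delta$ of the sets $U$, every pseudoforest $T$ within $U$ has deficiency at most $\delta$. Then $y\ge(1-\delta)\chi^T$ for some $y\in Y$. The maximum over $P_n$ is attained at such a $T$. $\square$

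COROLLARY 4.3. *The bounds of Corollary 4.1 also hold for models of fixed ratio below $3/2$ of the branching polytope of the complete directed graph. For that polytope too, the ratio $3/2$ is attained with $O(n^2)$ arcs.*

PROOF: Adding the coordinates of opposite arcs maps the branching polytope onto $F_n$, and this gives the lower bound. For the upper bound, read $x_{uv}$ in (4.1) as the arc entering $u$ from $v$, and repeat the proof of Theorem 4.1. $\square$

## 5. Numerical example.

Let $n=4$, with $c_{12}=c_{23}=c_{13}=4$, $c_{34}=1$ and the other weights zero. The best forest has weight $9$. In (4.1) the extreme flow

$$x_{12}=x_{23}=x_{31}=x_{43}=1$$

is optimal, with weight $13$. If $c_{34}$ is lowered to zero, the two values become $8$ and $12$, and their ratio is $3/2$.

In this model the inequality $y_{12}+y_{23}+y_{13}\le3$ follows by adding the supply constraints of vertices $1,2,3$. Each edge of the oriented triangle is paid for at its tail. The windows of Section 4 recover such a division in an arbitrary small network. The restriction on size is necessary: one unit of flow over $38$ parallel arcs, one for each forest on four vertices, gives $F_4$ exactly.

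A second model shows the role of the inequalities $y(U)\le\rho|U|$ in (3.2). For each vertex $v$, send one unit of flow through a separate network which offers two kinds of route.

- There are $n-1$ direct arcs, one for each $u\ne v$. The arc for $u$ contributes $2/3$ to $y_{uv}$.
- There is a chain of $n-1$ pairs of parallel arcs, one pair for each $u\ne v$. In the pair for $u$, one arc contributes $1/3$ to $y_{uv}$ and the other contributes nothing.

Every star forest is obtained, with the leaves using direct arcs and the other vertices using their chains. Each vertex contributes at most $2/3$ to a triangle, so every triangle has sum at most $2$. The model has only $3n(n-1)$ arcs.

However, its image contains the point with all coordinates equal to $2/3$. For $n=4$ this point has sum $4$, against $3$ for a spanning tree, and in general the quotient is $n/3$. So this model keeps the star forests and excludes the triangles, but only at the price of an unbounded error on larger sets, as Theorem 4.2 requires.

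## REFERENCES

[1] E. ACERBI, N. FUSCO, *Semicontinuity Problems in the Calculus of Variations*, Arch. Rational Mech. Anal. **86** (1984), 125-145.

[2] G. BRAUN, S. FIORINI, S. POKUTTA, D. STEURER, *Approximation Limits of Linear Programs (Beyond Hierarchies)*, Proc. FOCS (2012), 480-489.

[3] S. O. CHAN, J. R. LEE, P. RAGHAVENDRA, D. STEURER, *Approximate Constraint Satisfaction Requires Large LP Relaxations*, J. ACM **63** (2016).

[4] D. DADUSH, Z. K. KOH, B. NATURA, N. OLVER, L. A. VÉGH, *A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column*, Proc. STOC (2024).

[5] S. FIORINI, K. PASHKOVICH, *Uncapacitated Flow-based Extended Formulations*, Math. Programming **153** (2015), 117-131.

[6] G. GALLO, C. SODINI, *Extreme Points and Adjacency Relationship in the Flow Polytope*, Calcolo **15** (1978).

[7] C. HERTRICH, M. STARGALLA, *Tropical Circuits with Scalar Multiplication Gates* (2026), arXiv:2607.11540.

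[8] W. HOEFFDING, *Probability Inequalities for Sums of Bounded Random Variables*, J. Amer. Statist. Assoc. **58** (1963), 13-30.

[9] M. JERRUM, M. SNIR, *Some Exact Complexity Results for Straight-Line Computations over Semirings*, J. ACM **29** (1982), 874-897.

[10] R. K. MARTIN, *Using Separation Algorithms to Generate Mixed Integer Model Reformulations*, Operations Res. Letters **10** (1991), 119-128.

[11] L. R. MATTHEWS, *Bicircular Matroids*, Quart. J. Math. Oxford **28** (1977).

[12] T. ROTHVOSS, *The Matching Polytope Has Exponential Extension Complexity*, J. ACM **64** (2017).

[13] M. THORUP, U. ZWICK, *Approximate Distance Oracles*, J. ACM **52** (2005), 1-24.

[14] M. YANNAKAKIS, *Expressing Combinatorial Optimization Problems by Linear Programs*, J. Comput. System Sci. **43** (1991), 441-466.

[15] W. I. ZANGWILL, *Minimum Concave Cost Flows in Certain Networks*, Management Sci. **14** (1968), 429-450.
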